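# Realized Networks from Many Trading Days

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many trading days are needed to recover a persistent partial correlation network when every day has its own unknown covolatility path, observed through $m$ noisy and asynchronous ticks per asset. We assume that links never change sign, small covariance submatrices are well conditioned, there is no drift or intraday leverage, the noise is independent and symmetric, and daily returns are recorded exactly. Let $N$ be the effective number of observations per day, which is of order $\sqrt m$ at a fixed noise level. For $n$ assets, bounded degree, and link strength $\kappa$ between any fixed power of $1/N$ and $N^{-1/2}/2$, the necessary and sufficient number of days is of order $\log n/(N\kappa^2)$. The same order is required when the covariance never changes. Up to a power of $\log(1/\kappa)$, the result extends to all weaker links and every $m$, including $m=1$. If sign changes or intraday leverage are allowed, links of order $m^{-1/2}$ can be undetectable with any number of days.

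**Keywords:** Networks, Realized Covariance, Incidental Parameters, Minimax Rates

**JEL:** C13, C14, C33, C58

## 1 Introduction

Brownlees, Nualart, and Sun (2018) link two assets when the corresponding entry of the inverse integrated covariance matrix is nonzero. They show that this network can be recovered from one day of high frequency data. With $m$ noisy ticks per asset, their guarantee applies to links that are large relative to $m^{-1/4}$. Their application, however, covers 52 days, and they find that the main features of the network persist through the year. The number of ticks in a day is set by the market, whereas days are plentiful. It is therefore natural to ask whether days can be substituted for ticks.

The difficulty is that the covariance moves even when the network does not, and pooling the days creates false links. Suppose that assets 1 and 2 load on asset 3, which has unit variance, with a common beta that alternates between 1 and 2, and that their residuals are independent. Their partial covariance is zero on each day and $1/4$ in the pooled data. Averaging daily estimates has a different defect. Inversion is nonlinear, so each daily estimate has a bias that more days do not remove. This is an incidental parameter problem in the sense of Neyman and Scott (1948), in which each day contributes an unknown matrix-valued function.

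We show that for networks of bounded degree these incidental parameters cost at most logarithmic factors. The assumptions are stable link signs, well conditioned small submatrices, no drift or intraday leverage, independent symmetric noise, and exact daily returns. No smoothness or stationarity is imposed on covolatility, within or across days. With $N$ effective observations per day, links of strength $\kappa\le N^{-1/2}/2$ need
$$T\asymp\frac{\log n}{N\kappa^2}$$
days. The upper and lower bounds agree up to constants when $\kappa$ exceeds a fixed power of $1/N$, and up to a power of $\log(1/\kappa)$ otherwise. In particular, arbitrarily weak links can be recovered at a fixed sampling frequency. Even daily returns suffice, although the number of days can then be exponential in the degree.

The estimator rests on two ideas. First, the inverse covariance divided by the square root of the covariance determinant is a *linear* functional of the Gaussian characteristic function. We prove that no other smooth weight gives an identified long-run average over unrestricted covolatility paths. Second, the characteristic function of a day can be estimated from its ticks by a product of $2\times2$ matrices. The variance is of order $1/N$, and the bias can be made smaller than any given power of $1/N$ without knowing the noise distribution.

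The high frequency theory for sparse inverse covariances, which also includes Koike (2020) and Cai, Hu, Li, and Zheng (2020), concerns a single matrix and lets the number of ticks diverge. Joint estimation of several graphical models relies on a large sample from each (Guo, Levina, Michailidis, and Zhu, 2011; Danaher, Wang, and Witten, 2014; Ren, Kang, Fan, and Lv, 2019). Closest in aim are Tran Quang and Jung (2016), who need a slowly varying covariance, and Zhang, Zheng, and Honorio (2021), who pool small samples from random perturbations of one model. We know of no earlier selection result that allows a single observation per covariance matrix with unrestricted changes in the link sizes.

Several tools are borrowed. The linear functional amounts to a Hessian of the return density at the origin. Hessians of log-densities are used for graph selection by Morrison, Baptista, and Marzouk (2017), but there they vanish everywhere, which fails for our mixtures. Removing heterogeneous coefficients by looking near zero recalls the "stayers" of Graham and Powell (2012), and the search for such moments follows the program of Bonhomme (2012). Todorov and Tauchen (2012) use sums of cosines of returns, whereas we use products. We also use pre-averaging (Jacod, Li, Mykland, Podolskij, and Vetter, 2009), the support test of Misra, Vuffray, and Lokhov (2020), and voting over groups as in the median of means (Nemirovsky and Yudin, 1983).

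Section 2 describes the model and the estimator, and Section 3 states the main results. Section 4 treats factors, large degrees and the role of the assumptions. Section 5 concludes. Proofs are in the appendix.

## 2 Methodology

### 2.1 Model

There are $n$ assets and $T$ days. On day $\tau$ the vector of log-prices, measured from the open, is
$$y_\tau(t)=\int_0^t\Theta_\tau(u)\,dB_\tau(u),\qquad t\in[0,1].$$
Put $\Sigma_\tau(t)=\Theta_\tau(t)\Theta_\tau(t)'$. The integrated covariance $\Sigma^*_\tau=\int_0^1\Sigma_\tau(t)\,dt$ is assumed invertible. The concentration matrix and the partial correlations are
$$K^*_\tau=(\Sigma^*_\tau)^{-1}=(k_{\tau,ij}),\qquad \rho^{ij}_\tau=-k_{\tau,ij}/\sqrt{k_{\tau,ii}k_{\tau,jj}}.$$

We observe the daily return $y_\tau(1)$, for instance from the opening and closing auctions. We also observe one tick of each asset in each of $m$ intervals,
$$x_{\tau,ik}=y_{\tau,i}(t_{\tau,ik})+u_{\tau,ik},\qquad t_{\tau,ik}\in\Big(\frac{k-1}m,\frac km\Big],\quad k=1,\dots,m.$$

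**Assumption 1.** There is a filtration $(\mathcal G_\tau)$ such that $\mathcal G_\tau$ contains the data of earlier days, the path $\Theta_\tau$ and the tick times of day $\tau$. Given $\mathcal G_\tau$, the process $B_\tau$ is a Brownian motion, and the $u_{\tau,ik}$ are independent of $B_\tau$ and of each other. They are conditionally symmetric, with second moments at most $\eta^2$ and fourth moments at most $3\eta^4$, for some $\eta\in[0,1]$.

Covolatility may thus be rough and nonstationary, and it may react to the returns of earlier days. It may not react to the Brownian motion of the current day. The noise law may differ from tick to tick. We write $E_\tau$ and $\mathrm{Var}_\tau$ for moments given $\mathcal G_\tau$, and define the effective number of observations per day as
$$N=\lfloor\min(m,\sqrt m/\eta)\rfloor .$$
Fix a degree bound $d\ge1$, put $s=2d+1$, and suppose that $n\ge s$.

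**Assumption 2.** There are $\Lambda\ge2$, $\omega\in[1,\Lambda^{2s}]$ and nonrandom numbers $D_S>0$ such that, for every set $S$ of $s$ assets and all $\tau$ and $t$,
$$\Sigma_\tau(t)_{SS}\preceq\Lambda I,\qquad \Sigma^*_{\tau,SS}\succeq\Lambda^{-1}I,\qquad D_S\le\det\Sigma^*_{\tau,SS}\le\omega D_S .$$

The last condition follows from the first two with $\omega=\Lambda^{2s}$. Only $s\times s$ submatrices are restricted, and no irrepresentability condition is needed.

**Assumption 3.** There are a graph with edge set $\mathcal E$ and maximum degree at most $d$, and a number $\kappa\in(0,1)$, with the following properties. If $(i,j)\notin\mathcal E$, then $\rho_\tau^{ij}=0$ on every day. If $(i,j)\in\mathcal E$, then $\rho^{ij}_\tau$ is either nonnegative on all days or nonpositive on all days, and $|\rho_\tau^{ij}|\ge\kappa$ on at least half of the days.

The goal is to recover $\mathcal E$. The signs are unknown. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\Lambda$ and may change from line to line.

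### 2.2 Estimation

Fix a set $S$ of $s$ assets, and regard $\xi\in\mathbb R^S$ as a portfolio. Let
$$\phi_\tau(\xi)=\exp(-\xi'\Sigma^*_{\tau,SS}\,\xi/2),\qquad W_\tau=(2\pi)^{s/2}(\det\Sigma^*_{\tau,SS})^{-1/2}.$$
Gaussian integration gives
$$\int\phi_\tau(\xi)\,d\xi=W_\tau,\qquad\int\xi\xi'\phi_\tau(\xi)\,d\xi=W_\tau\,(\Sigma^*_{\tau,SS})^{-1}.\tag{1}$$
Both integrals are linear in $\phi_\tau$, and positive weights preserve zeros and common signs. Hence nearly unbiased estimates of $\phi_\tau$ can be added over days without an inversion bias. We use two such estimates.

**Daily Transform Estimator.** Set $\Phi_\tau(\xi)=\cos(\xi'y_\tau(1))$.

This estimator is unbiased but ignores the ticks. With synchronous and noiseless ticks, the product of the cosines of the intraday portfolio returns is also unbiased and has a smaller variance. The next construction extends that product to noisy and asynchronous data. Let
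$$e(\theta)=(\cos\theta,\sin\theta)',\qquad\Pi(\theta)=I_2-e(\theta)e(\theta)'.$$

**Realized Transform Estimator.** Given an integer $J\le N$, let $Q=J\lfloor N/J\rfloor$. Merge the $m$ intervals into $Q$ consecutive slots of $\lfloor m/Q\rfloor$ or $\lceil m/Q\rceil$ intervals. Let $\bar x_l$ be the vector of average observed prices in slot $l$ of day $\tau$, and put $\theta_l=\xi'\bar x_l$. Define
$$M_b=I_2-\Pi(\theta_{bJ})\Pi(\theta_{bJ-1})\cdots\Pi(\theta_{(b-1)J+1}),\qquad b=1,\dots,Q/J,$$
$$\Phi_\tau(\xi)=e(\xi'y_\tau(1))'\,M_{Q/J}\cdots M_1\,e(0).\tag{2}$$

For $J=1$, (2) is a product of cosines of pre-averaged returns, and each slot adds a bias of order $1/N$. For larger $J$, the biases of the $J$ slots in a block are multiplied instead of added.

For a group of days $\mathcal T$ and a radius $R$, equation (1) suggests
$$\hat K_S(\mathcal T)=\frac{\sum_{\tau\in\mathcal T}\int_{|\xi|\le R}\xi\xi'\,\Phi_\tau(\xi)\,d\xi}{\sum_{\tau\in\mathcal T}\int_{|\xi|\le R}\Phi_\tau(\xi)\,d\xi},\tag{3}$$
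which we set to zero if the denominator is not positive.

**Persistent Network Estimator.** Split the days into $G$ consecutive groups whose sizes differ by at most one.

1. For each $S$ of size $s$ and each $i\in S$, let $\hat{\mathcal N}(i,S)$ consist of the $j\in S\setminus\{i\}$ such that $|\hat K_S(\mathcal T)_{ij}|>\lambda$ in more than $G/16$ groups.
2. Call a set $A$ of $d$ assets other than $i$ admissible for $i$ if $\hat{\mathcal N}(i,S)\subseteq A$ for every $S\supseteq A\cup\{i\}$.
3. For each $i$, take any admissible $A$, if there is one, and any $S\supseteq A\cup\{i\}$. Link $i$ to the elements of $\hat{\mathcal N}(i,S)$.

The resulting edge set is $\hat{\mathcal E}$. With a sufficiently small constant $c_0=c_0(\Lambda)$, the tuning parameters are
$$\varepsilon=\frac{c_0\kappa}{\sqrt\omega},\qquad\lambda=\frac{\kappa}{8\Lambda\sqrt\omega},\qquad G=\lceil512(s+2)\log n\rceil,\tag{4}$$
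$$L=s+\log\frac1\varepsilon,\qquad R^2=8\Lambda L,\qquad J=2+2\Big\lceil\frac{\log(1/\varepsilon)}{\log N}\Big\rceil.\tag{5}$$
The daily transform does not use $J$.

## 3 Theory

**Theorem 1.** *Let Assumptions 1–3 hold. There are constants $C_0$ and $C$ such that the following is true. Define $v$ in one of two ways.*

*(a) If $N\ge C_0L^3$ and the realized transform is used, let $v=s^2J/N$.*

*(b) If the daily transform is used, with any $m\ge1$, let $v=L^2(8e\Lambda^2L/s)^{s/2}$.*

*In either case, $P(\hat{\mathcal E}=\mathcal E)\ge1-n^{-2}$ whenever*
$$T\ge C\,s\log n\,\Big(1+\frac{\omega^2v}{\kappa^2}\Big).\tag{6}$$

The requirement on the sampling frequency in (a) does not involve $n$, and it involves $\kappa$ only through $\log(1/\kappa)$. Part (b) has no such requirement. The next result gives lower bounds for all procedures.

**Theorem 2.** *In each of the following cases, every estimator of $\mathcal E$ fails with probability at least $1/4$ in some model that satisfies Assumptions 1–3.*

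*(a) $\kappa\le1/2$ and $T\le\log n/(30N\kappa^2)$. This holds even with a covariance that is constant over the whole sample, synchronous ticks, and Gaussian noise of known variance.*

*(b) Only daily returns are observed, $\Lambda=25$, $\omega=\Lambda^{2s}$, $\kappa=1/(10d^2)$, $d\ge d_0$ and $T\le e^{cd}$. Here $c$ and $d_0$ are absolute constants.*

For the parameters in (b), Theorem 1(b) needs $e^{O(d)}\log n$ days. Its exponential dependence on the degree is therefore unavoidable. For bounded degree we obtain the sample complexity.

**Corollary 1.** *Fix $d$, $\Lambda$ and $q\ge1$, and let $\kappa\le N^{-1/2}/2$. Under Assumptions 1–3, recovery with error probability below $1/4$ requires $T>\log n/(30N\kappa^2)$. For every $m\ge1$, error probability at most $n^{-2}$ is attained when*
$$T\ge C'\,\frac{\log n}{N\kappa^2}\times\begin{cases}1,&\kappa\ge N^{-q},\\ \log^{d+6}(1/\kappa),&\kappa<N^{-q},\end{cases}$$
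*where $C'$ depends only on $d$, $\Lambda$ and $q$.*

At a fixed noise level, the weakest recoverable link in the first regime is thus of order $m^{-1/4}\sqrt{\log n/T}$. The bound remains valid when $T$ is an arbitrarily large fixed power of $m$. This is possible because of the following property of (2).

**Theorem 3.** *Let Assumptions 1 and 2 hold. If $2\le J\le cN$ and $J|\xi|^4\le cN$, the realized transform satisfies*
$$|E_\tau\Phi_\tau(\xi)-\phi_\tau(\xi)|\le2N\Big(\frac{12\Lambda|\xi|^2}{N}\Big)^{J}\phi_\tau(\xi),\qquad \mathrm{Var}_\tau\,\Phi_\tau(\xi)\le C\,\frac{J|\xi|^4}{N}\,\phi_\tau(\xi)^2 .$$

One might hope for a similar bias correction for the plain average of the $K^*_\tau$, or of the partial correlations. No such correction exists in general, because these averages are not identified.

**Theorem 4.** *Let $n\ge3$, and let $w$ be a positive $C^1$ function on the positive definite $n\times n$ matrices. Consider models that satisfy Assumption 1, with i.i.d. days, noiseless ticks at the times $k/m$, and spot covariances in a compact set of positive definite matrices.*

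*(a) If $w(\Sigma)$ is proportional to $(\det\Sigma)^{-1/2}$, then $E[w(\Sigma^*_\tau)K^*_\tau]$ is determined by the law of the daily return.*

*(b) For any other $w$, there are $c_w>0$ and a compact set as above such that, for every $m\ge1$, two models give the same law to the data while some entry of $E[w(\Sigma^*_\tau)K^*_\tau]$ differs by at least $c_w/m$. The same conclusion holds for $E[\rho_\tau^{12}]$.*

## 4 Extensions

### 4.1 Factor Structure

Following Brownlees et al. (2018), append $k$ observed factors to the price vector. The idiosyncratic covariance is the Schur complement of the factor block in the augmented integrated covariance. Its inverse is the asset block of the augmented concentration matrix, and this block defines the idiosyncratic network. Let every set $S$ now consist of all the factors and $2d+1$ assets, so that $s=2d+1+k$. Only assets are candidates for links.

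**Corollary 2.** *Suppose that the augmented system satisfies Assumption 1, that Assumption 2 holds for these sets $S$, and that Assumption 3 holds for the idiosyncratic partial correlations. Then Theorem 1 holds for the idiosyncratic network.*

The factors may be pervasive, and the loadings may change in size and in sign from day to day.

### 4.2 Large Degrees

The factor $\omega$ can be exponential in $d$. It can be removed when the links are stronger than the inversion bias of a single day. Replace (3) by the plain average over $\tau\in\mathcal T$ of the matrices $\hat K_S(\{\tau\})$, computed from the realized transform and clipped entrywise to $[-4\Lambda,4\Lambda]$. Replace $\omega$ by 1 in (4).

**Corollary 3.** *Under Assumptions 1–3, with any $\omega$, the modified estimator recovers $\mathcal E$ with probability at least $1-n^{-2}$ if*
$$N\ge C\Big(s^3+\frac{s^2}\kappa\Big),\qquad T\ge C\,s\log n\,\Big(1+\frac{s^2}{N\kappa^2}\Big).$$

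For the parameters of Theorem 2(b), intraday data with $N\ge Cd^4$ therefore reduce the number of days from $e^{cd}$ to $O(d^3\log n)$.

### 4.3 Sign Changes, Leverage and Drift

The one-day theory of Brownlees et al. (2018) allows drift and leverage, and needs no stability of signs. Each of these features puts a limit on what further days can reveal.

**Proposition 1.** *Let $m$ be large and even, with noiseless ticks at the times $k/m$. In each case below there are two models with i.i.d. days, spot eigenvalues in $[1/2,2]$ and the same law of the data. In the first model $\rho^{12}_\tau=0$ always. The second model has the property stated.*

*(a) If links may change sign, $|\rho^{12}_\tau|\ge c/\sqrt m$ with probability at least $3/4$.*

*(b) If covolatility may depend on earlier prices of the same day, $\rho_\tau^{12}\ge0$ always, and $\rho^{12}_\tau\ge c/\sqrt m$ with probability at least $3/4$. All other links are positive and bounded away from zero in both models.*

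*(c) If a Gaussian drift with bounded variance is allowed, $\rho^{12}_\tau=1/(m+1)$ always.*

## 5 Conclusions

Under Assumptions 1–3 and with bounded degree, days can be substituted for ticks. Over the range $N^{-q}\le\kappa\le N^{-1/2}/2$, arbitrary variation of covolatility changes the required number of days by at most a constant factor. For weaker links the loss is at most a power of $\log(1/\kappa)$.

We do not claim that this logarithmic loss, or the powers of $d$ and $\omega$ in (6), are optimal. The estimator searches over sets of $2d+1$ assets and takes the constants in the assumptions as inputs. We have not studied faster or self-tuning versions.

## A Technical Appendix

We start with Theorem 3, on which the upper bounds depend.

**Proof of Theorem 3.** Condition on $\mathcal G_\tau$ and drop the index $\tau$. Put $\delta=6\Lambda|\xi|^2/N$ and $\gamma=J\delta$. For small $c$, the hypotheses give $\gamma\le1/20$ and $60JN\delta^2\le1$.

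*Slot variables.* Let slot $l$ be $(t_{l-1},t_l]$. Since $N/2\le Q\le N\le m$, it has length at most $4/N$ and contains at least $m/(2N)$ ticks of each asset. Set
$$\vartheta_l=\xi'y(t_l),\qquad\alpha_l=\theta_l-\vartheta_{l-1},\qquad\beta_l=\vartheta_l-\theta_l.$$
Let $f_i(t)\in[0,1]$ be the fraction of the ticks of asset $i$ in the slot that occur at or after $t$, and let $\bar u_l$ be the vector of average noises. Then
$$\alpha_l=\sum_i\xi_i\int_{t_{l-1}}^{t_l}f_i\,dy_i+\xi'\bar u_l,\qquad\beta_l=\sum_i\xi_i\int_{t_{l-1}}^{t_l}(1-f_i)\,dy_i-\xi'\bar u_l.$$
The pairs $(\alpha_l,\beta_l)$ are independent, and each has the same law as its negative.

Each Gaussian part has variance at most $4\Lambda|\xi|^2/N$. The noise part has variance at most $2N\eta^2|\xi|^2/m\le2|\xi|^2/N$. If independent centered variables have second and fourth moments at most $\sigma_j^2$ and $3\sigma_j^4$, their sum has fourth moment at most $3(\sum_j\sigma_j^2)^2$. Hence
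$$E\alpha_l^2,\ E\beta_l^2\le\delta,\qquad E\alpha_l^4,\ E\beta_l^4\le3\delta^2.\tag{7}$$
Moreover $\alpha_l+\beta_l$ is centered Gaussian with variance $v_l\le\delta$, and $\phi(\xi)=\exp(-\sum_lv_l/2)$.

*Independent factors.* Let $U(\theta)$ be the rotation by $\theta$, and put
$$\tilde M_b=U(-\vartheta_{bJ})\,M_b\,U(\vartheta_{(b-1)J}).$$
Since $\vartheta_0=0$ and $\vartheta_Q=\xi'y(1)$, the estimator $\Phi$ is the $(1,1)$ entry of $\tilde M_{Q/J}\cdots\tilde M_1$. A direct calculation gives
$$V_l:=U(-\vartheta_l)\Pi(\theta_l)U(\vartheta_{l-1})=\binom{\sin\beta_l}{\cos\beta_l}\,(-\sin\alpha_l,\ \cos\alpha_l).$$
Consider the first block, the others being analogous. With $\Delta=\sum_{l\le J}(\alpha_l+\beta_l)$,
$$\tilde M_1=U(-\Delta)-V_J\cdots V_1.\tag{8}$$
Thus $\tilde M_b$ depends only on the slot variables of block $b$, and these matrices are independent.

*Bias.* By symmetry, $EV_l$ is diagonal, with first entry $-E[\sin\alpha_l\sin\beta_l]$. Also $EU(-\Delta)=\exp(-\sum_{l\le J}v_l/2)I_2$. Therefore $E\tilde M_b$ is diagonal, with first entry
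$$\mu_b=(1-r_b)\prod_{l}e^{-v_l/2},\qquad r_b=\prod_{l}\big(-e^{v_l/2}E[\sin\alpha_l\sin\beta_l]\big),$$
where $l$ runs over block $b$. It follows that
$$E\Phi=\prod_b\mu_b=\phi\prod_b(1-r_b).$$
By (7), $|r_b|\le(2\delta)^J$, so $\sum_b|r_b|\le N(2\delta)^J\le4N\delta^2\le1$. Hence $|\prod_b(1-r_b)-1|\le2N(2\delta)^J$. This is the bias bound, and it also gives $|E\Phi|\le3\phi$.

*Variance.* Write $\tilde M_1=(m_{ij})$ and $\Gamma=\prod_{l<J}\cos(\beta_l+\alpha_{l+1})$. By (8),
$$\begin{aligned}m_{11}&=\cos\Delta+\Gamma\sin\beta_J\sin\alpha_1,&m_{12}&=\sin\Delta-\Gamma\sin\beta_J\cos\alpha_1,\\ m_{21}&=-\sin\Delta+\Gamma\cos\beta_J\sin\alpha_1,&m_{22}&=\cos\Delta-\Gamma\cos\beta_J\cos\alpha_1.\end{aligned}$$
Using $|1-\prod_jz_j|\le\sum_j|1-z_j|$ for $|z_j|\le1$, we get
$$|m_{11}-1|\le\frac{\Delta^2}2+|\alpha_1\beta_J|,\qquad|m_{22}|\le\frac{\Delta^2}2+\sum_{l\le J}(\alpha_l^2+\beta_l^2).$$
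Also $|m_{12}|\le|\Delta|+|\beta_J|$ and $|m_{21}|\le|\Delta|+|\alpha_1|$. Since $\Delta$ is Gaussian with variance at most $\gamma$, (7) yields
$$E(m_{11}-1)^2\le9\gamma^2,\qquad Em_{22}^2\le25\gamma^2,\qquad Em_{12}^2,\ Em_{21}^2\le4\gamma.$$
These bounds hold in every block. In particular $\mu_b^2\ge(1-3\gamma)^2\ge0.72$. The diagonal entries are even functions of the slot variables and the off-diagonal entries are odd, so $E[m_{11}m_{12}]=E[m_{21}m_{22}]=0$.

Let $X_b$ and $Y_b$ be the second moments of the two coordinates of $\tilde M_b\cdots\tilde M_1(1,0)'$, with $X_0=1$ and $Y_0=0$. By independence, and with the entries of $\tilde M_b$ on the right,
$$X_b=Em_{11}^2\,X_{b-1}+Em_{12}^2\,Y_{b-1},\qquad Y_b=Em_{21}^2\,X_{b-1}+Em_{22}^2\,Y_{b-1}.$$
We claim that $Y_b\le8\gamma X_b$. If this holds at $b-1$, then
$$Y_b\le(4\gamma+200\gamma^3)X_{b-1}\le4.5\gamma X_{b-1},\qquad X_b\ge0.72X_{b-1},$$
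so it holds at $b$. Consequently
$$X_b\le(\mu_b^2+9\gamma^2+32\gamma^2)X_{b-1}\le\mu_b^2(1+60\gamma^2)X_{b-1}.$$
There are at most $N/J$ blocks, so $E\Phi^2\le(E\Phi)^2\exp(60JN\delta^2)$. Hence $\mathrm{Var}\,\Phi\le9\phi^2\cdot120JN\delta^2$, as required. $\square$

Fix $S$ and $i,j\in S$. For $h(\xi)=1$ or $h(\xi)=\xi_i\xi_j$, define
$$Z_\tau(h)=\int_{|\xi|\le R}h\,\Phi_\tau\,d\xi,\qquad z_\tau(h)=\int h\,\phi_\tau\,d\xi.$$

**Lemma 1.** *Let Assumptions 1 and 2 hold, let $\varepsilon\in(0,1)$, and define $L,R,J$ by (5). In both cases of Theorem 1,*
$$|E_\tau Z_\tau(h)-z_\tau(h)|\le C\varepsilon W_\tau,\qquad\mathrm{Var}_\tau Z_\tau(h)\le CvW_\tau^2.$$

**Proof.** The function $\phi_\tau/W_\tau$ is the density of a centered Gaussian vector $\zeta$ with covariance at most $\Lambda I$. Thus
$$Eh(\zeta)^2\le3\Lambda^2,\qquad E|\zeta|^4\le3\Lambda^2s^2,\qquad P(|\zeta|>R)\le2^{s/2}e^{-R^2/(4\Lambda)}\le\varepsilon^2.$$
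By Cauchy–Schwarz, the region $|\xi|>R$ contributes at most $C\varepsilon W_\tau$ to $z_\tau(h)$.

In case (a), $J\le4L$ and $JR^4\le CL^3$. For large $C_0$, Theorem 3 applies on the whole ball, and $12\Lambda R^2/N\le N^{-1/2}$. The relative bias of $\Phi_\tau$ is then at most $2N^{1-J/2}\le2\varepsilon$, which proves the first bound. Minkowski's inequality gives
$$\sqrt{\mathrm{Var}_\tau Z_\tau(h)}\le C\sqrt{J/N}\;W_\tau\,E\big[|h(\zeta)||\zeta|^2\big]\le Cs\sqrt{J/N}\;W_\tau.$$

In case (b), $\Phi_\tau$ is unbiased. Since $h$ is even, $Z_\tau(h)$ is the Fourier transform of $h1_{\{|\xi|\le R\}}$ evaluated at the daily return of the assets in $S$. The conditional density of that return is at most $(2\pi)^{-s}W_\tau$. Plancherel's identity gives
$$E_\tau Z_\tau(h)^2\le W_\tau\int_{|\xi|\le R}h^2\,d\xi\le W_\tau R^4\,(2\pi eR^2/s)^{s/2}.$$
Since $W_\tau\ge(2\pi/\Lambda)^{s/2}$, this is at most $W_\tau^2R^4(e\Lambda R^2/s)^{s/2}\le CvW_\tau^2$. $\square$

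**Proof of Theorem 1.** By (6), every group $\mathcal T$ has a size $g$ with $T/(2G)\le g\le2T/G$ and $g\ge\omega v/\varepsilon^2$. Define
$$\bar K_S(\mathcal T)=\frac{\sum_{\tau\in\mathcal T}W_\tau(\Sigma^*_{\tau,SS})^{-1}}{\sum_{\tau\in\mathcal T}W_\tau}.$$

*One group.* Put $\bar W=(2\pi)^{s/2}D_S^{-1/2}$, so that $\bar W/\sqrt\omega\le W_\tau\le\bar W$. Condition on $\mathcal G_{\tau_0}$, where $\tau_0$ is the first day of the group. The variables $Z_\tau(h)-E_\tau Z_\tau(h)$ are martingale differences. By Lemma 1, their sum over the group has second moment at most
$$Cvg\bar W^2\le C\varepsilon^2\big(g\bar W/\sqrt\omega\big)^2.$$
By Chebyshev's inequality and the bias bound, with conditional probability at least $31/32$,
$$\Big|\sum_{\tau\in\mathcal T}\big(Z_\tau(h)-z_\tau(h)\big)\Big|\le C\varepsilon\sum_{\tau\in\mathcal T}W_\tau$$
for both choices of $h$. The entries of $\bar K_S(\mathcal T)$ are bounded by $\Lambda$. For small $c_0$, (1) and (3) therefore give, on this event,
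$$|\hat K_S(\mathcal T)_{ij}-\bar K_S(\mathcal T)_{ij}|\le C\varepsilon<\lambda.\tag{9}$$

*All groups.* For a fixed triple $(S,i,j)$, each group violates (9) with probability at most $1/32$ given the earlier groups. By the Azuma–Hoeffding inequality, at least $G/16$ groups do so with probability at most $e^{-G/512}\le n^{-s-2}$. There are at most $n^s$ triples with $i\ne j$. With probability at least $1-n^{-2}$, every triple thus has fewer than $G/16$ violations. We work on this event.

*Selection.* Let $\mathcal N(i)$ be the neighborhood of $i$, and suppose that $S\supseteq\mathcal N(i)\cup\{i\}$. Row $i$ of $K_\tau^*$ is supported in $S$. Restricting $K^*_\tau\Sigma^*_\tau=I$ to this row and to the columns in $S$ shows that it is also row $i$ of $(\Sigma^*_{\tau,SS})^{-1}$.

If $j\in S\setminus\{i\}$ is not a neighbor, then $\bar K_S(\mathcal T)_{ij}=0$ in every group. Hence $j$ receives fewer than $G/16$ votes.

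If $j$ is a neighbor, call a day strong when $|\rho_\tau^{ij}|\ge\kappa$. On such a day $|k_{\tau,ij}|\ge\kappa/\Lambda$, because the diagonal entries of $K^*_\tau$ are at least $1/\Lambda$. The groups in which less than a quarter of the days are strong contain at most $T/4$ strong days in total. The remaining groups contain at least $T/4$, so there are at least $G/8$ of them. In each of these, the common sign gives
$$|\bar K_S(\mathcal T)_{ij}|\ge\frac{\kappa}{4\Lambda\sqrt\omega}=2\lambda.$$
Hence $j$ receives more than $G/16$ votes.

We have shown that $\hat{\mathcal N}(i,S)=\mathcal N(i)$ whenever $S\supseteq\mathcal N(i)\cup\{i\}$. In particular, every candidate $A\supseteq\mathcal N(i)$ is admissible. Conversely, let $A$ be admissible. Since $s=2d+1$, some $S$ contains $A\cup\mathcal N(i)\cup\{i\}$, and this forces $\mathcal N(i)\subseteq A$. Step 3 therefore returns $\mathcal N(i)$. $\square$

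**Proof of Theorem 2.** *(a)* We use the diagonalization of Gloter and Jacod (2001), which Tao, Wang, and Zhou (2013) apply to sparse covariance matrices. Take ticks at $k/m$ and Gaussian noise of variance $\eta^2$. Under $P_0$ the covariance is $I$. Under $P_{ij}$ it has unit diagonal and a single nonzero correlation $\kappa$, between $i$ and $j$.

The informative data of an asset on a day are its daily return and its noisy Brownian bridge at the times $k/m$, $k<m$. The bridge covariance has eigenvalues
$$\lambda_r=\frac1{4m\sin^2(\pi r/2m)}\le\frac m{4r^2},\qquad r=1,\dots,m-1.$$
In its eigenbasis, the data of assets $i$ and $j$ form independent Gaussian pairs. Their marginals are the same as under $P_0$, and their correlations are $\kappa$ and $\kappa\lambda_r/(\lambda_r+\eta^2)$. A pair with correlation $\varrho\le1/2$ contributes $-\frac12\log(1-\varrho^2)\le\varrho^2$ to the Kullback–Leibler divergence. Comparing the sum with an integral,
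$$\mathrm{KL}(P_{ij}\|P_0)\le T\kappa^2\Big(1+\sum_{r<m}\min\Big(1,\frac{m}{4r^2\eta^2}\Big)^2\Big)\le T\kappa^2\big(1+\min(m,\sqrt m/\eta)\big).$$
This is at most $3TN\kappa^2\le(\log n)/10$. There are $\binom n2\ge n\ge3$ distinct networks. By Fano's inequality, the largest error probability is at least $1-1/10-\log2/\log3>1/4$.

*(b)* Let $p=d-1$, and let $A$ be a set of $p$ assets other than 1 and 2. Assets outside $A\cup\{1,2\}$ are independent with unit variance. Covariances are constant within each day, and their parameters are drawn in advance, independently across days.

Draw $\psi$ with density proportional to $\psi^{-p/2}$ on $[1,\infty)$. Given the parameters, the daily returns are
$$y_A\sim\mathcal N(0,I/\psi),\qquad y_1=a'y_A+\epsilon_1,\qquad y_2=b'y_A+\epsilon_2.$$
Here $(\epsilon_1,\epsilon_2)$ is Gaussian and independent of $y_A$, with unit variances and covariance $f$. Given $\psi$, the pairs $(a_j,b_j)$ are i.i.d. Gaussian with means $p^{-1/2}$, variances $p^{-2}$ and correlation $r$. With an independent standard exponential variable $X$, the two models are
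$$\text{model 0: } r=\min(\psi-1,1),\ f=0;\qquad\text{model 1: } r=0,\ f=\min(2X/p^2,1/10).$$

Integrate out $a$ and $b$. Given $(y_A,\psi,X)$, the pair $(y_1,y_2)$ is Gaussian. Its means and variances are the same functions of $y_A$ in both models, and its covariance is $r|y_A|^2/p^2+f$.

The joint density of $(\psi,y_A)$ is proportional to $\exp(-\psi|y_A|^2/2)1_{\{\psi\ge1\}}$. Hence $(\psi-1)|y_A|^2/2$ is standard exponential and independent of $y_A$. Without the two truncations, $y_A$ and the conditional covariance would have the same joint law in both models. The total variation distance between the laws of one day is therefore at most $2^{1-p/2}+e^{-p^2/20}$.

It remains to enforce the assumptions. Except with probability $2^{1-p/2}+4pe^{-p/8}$, we have $\psi\le2$ and all $a_j,b_j\in[\frac12p^{-1/2},\frac32p^{-1/2}]$. On this event the triangular map from $(\epsilon_1,\epsilon_2,y_A)$ to $(y_1,y_2,y_A)$ and its inverse have norm at most $3.2$, so the covariance has eigenvalues in $[1/25,25]$. For distinct $j,j'\in A$,
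$$k_{1j}=-\frac{a_j-fb_j}{1-f^2},\qquad k_{2j}=-\frac{b_j-fa_j}{1-f^2},\qquad k_{jj'}=\frac{a_j(a_{j'}-fb_{j'})+b_j(b_{j'}-fa_{j'})}{1-f^2}.$$
These entries have fixed signs, and the corresponding partial correlations are at least $c/p\ge\kappa$ in absolute value for large $d$. Also $\rho^{12}=f$, and all degrees are at most $d$. In model 1, $P(f<\kappa)\le1/20$. By Markov's inequality, $f<\kappa$ on more than half of the days with probability at most $1/10$.

In each model, condition the parameters on none of these exceptions occurring. The resulting models satisfy Assumptions 1–3, and their networks differ in the edge $(1,2)$. Their total variation distance is at most $1/10+Te^{-c'd}$ for an absolute $c'>0$. This is at most $1/2$ when $T\le e^{c'd/2}$ and $d$ is large. One of the two error probabilities is then at least $1/4$. $\square$

**Proof of Corollary 1.** Necessity is Theorem 2(a). For sufficiency, let constants depend on $d,\Lambda,q$. We have $\omega\le C$, $L\le C\log(1/\kappa)$ and $N\kappa^2\le1$.

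If $N\ge C_0L^3$, use Theorem 1(a). Then $v\le CL/N$, and $v\le C/N$ when $\kappa\ge N^{-q}$.

If $N<C_0L^3$, use Theorem 1(b). Then $v\le CL^{2+s/2}\le CL^{d+6}/N$. When also $\kappa\ge N^{-q}$, we have $N\le C(1+\log N)^3$, so $N$ and $L$ are bounded and $v\le C/N$. Substituting in (6) completes the proof. $\square$

**Proof of Theorem 4.** Part (a) follows by applying (1) to all $n$ assets and taking expectations, since $E\phi_\tau$ is the characteristic function of the daily return.

For (b), fix $\Sigma_0=AA'$ with $A$ invertible. Let $H^\pm(a,b)$ be zero outside its leading $3\times3$ block, which equals
$$\begin{pmatrix}0&b&a\\ b&0&\pm a\\ a&\pm a&\mp2b\end{pmatrix}.$$
Draw $(a_k,b_k)$ independently and uniformly from a circle of small radius $\epsilon$. In model $\pm$, the spot covariance on interval $k$ is $A(I+H^\pm(a_k,b_k))A'$. For every vector $z$,
$$\tfrac12z'H^\pm(a,b)z=a\,z_3(z_1\pm z_2)+b\,(z_1z_2\mp z_3^2),$$
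$$z_3^2(z_1\pm z_2)^2+(z_1z_2\mp z_3^2)^2=(z_1^2+z_3^2)(z_2^2+z_3^2).$$
By rotation invariance, the law of $z'H^\pm(a_k,b_k)z$ does not depend on the sign. The intraday returns are i.i.d. and thus have the same characteristic function in both models. The data therefore have the same law.

The integrated covariance is $\Sigma^*=A(I+H)A'$, where $H=H^\pm(\bar a,\bar b)$ and bars denote averages over $k$. The variables $\bar a$ and $\bar b$ are centered, uncorrelated and bounded by $\epsilon$, with variance $\epsilon^2/(2m)$. Let $Dw$ be the derivative of $w$ at $\Sigma_0$. Since $H_{12}=\bar b$ and $(H^2)_{12}=\pm\bar a^2$,
$$w(\Sigma^*)(A'K^*A)_{12}=w(\Sigma_0)(-\bar b\pm\bar a^2)-\bar b\,Dw[AHA']+o(\bar a^2+\bar b^2).$$
Let $g$ be the third column of $A$. The expectations in the two models differ by
$$\frac{\epsilon^2}m\big(w(\Sigma_0)+2Dw[gg']+o(1)\big),$$
where $o(1)\to0$ as $\epsilon\to0$, uniformly in $m$. If the leading term is nonzero for some $A$, a small fixed $\epsilon$ proves the claim.

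Otherwise $D\log w[gg']=-1/2$ for every $\Sigma_0$ and every $g$ with $g'\Sigma_0^{-1}g=1$, because each such $g$ is the third column of some $A$. The matrices $gg'$ span the symmetric matrices. Hence $\log w+\frac12\log\det$ has zero derivative and is constant, which is case (a).

Finally, with $A=I$,
$$\rho^{12}=\frac{\bar b(1\mp2\bar b)\mp\bar a^2}{1\mp2\bar b-\bar a^2}=\bar b\mp\bar a^2+o(\bar a^2+\bar b^2).$$
The two expectations differ in absolute value by $(1+o(1))\epsilon^2/m$. $\square$

**Proof of Corollary 2.** Row $i$ of the augmented concentration matrix is supported on $i$, its idiosyncratic neighbors and the factors. Every $S$ contains the factors, so the proof of Theorem 1 applies unchanged. $\square$

**Proof of Corollary 3.** The condition on $N$ gives $N\ge C_0L^3$, $J=4$ and $v=4s^2/N\le\varepsilon$. Let $k$ be the $(i,j)$ entry of $(\Sigma^*_{\tau,SS})^{-1}$, and let $\tilde k$ be its clipped one-day estimate. Write
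$$Z_\tau(\xi_i\xi_j)=W_\tau(k+X),\qquad Z_\tau(1)=W_\tau(1+Y).$$
By Lemma 1, $|E_\tau X|+|E_\tau Y|\le C\varepsilon$ and $E_\tau(X^2+Y^2)\le C(v+\varepsilon^2)$. We also have
$$|\tilde k-k|\le C(|X|+|Y|),\qquad|\tilde k-k-(X-kY)|\le C(X^2+Y^2).$$
When $|X|,|Y|\le1/2$ there is no clipping, and these bounds follow by expanding the ratio. Otherwise they follow from $|\tilde k|\le4\Lambda$ and $|k|\le\Lambda$.

Thus $\tilde k$ has conditional bias at most $C\varepsilon$ and conditional variance at most $C(v+\varepsilon^2)$. Each group has at least $\max(1,v/\varepsilon^2)$ days. Chebyshev's inequality gives (9) with equal weights, and the rest of the proof of Theorem 1 applies with $\omega$ replaced by 1. $\square$

**Proof of Proposition 1.** *(a)* Take two assets and independent uniform angles $\psi_k$. On interval $k$, the spot covariances of the two models are
$$\Big(1+\frac{\cos\psi_k}2\Big)I_2\qquad\text{and}\qquad I_2+\frac12\begin{pmatrix}\cos\psi_k&\sin\psi_k\\ \sin\psi_k&-\cos\psi_k\end{pmatrix}.$$
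In both, the variance of a portfolio $z$ is distributed as $|z|^2(1+\frac12\cos\psi_k)$, so the data have the same law. In the second model $|\rho^{12}|\ge|\sum_k\sin\psi_k|/(2m)$, and the central limit theorem gives the claim.

*(b)* We use the standard fact that a parameter and a draw from its posterior are exchangeable given the data. Take three assets with unit spot variances, and let $\epsilon=1/100$. For $k\le m/2$, draw independent fair signs $e_k$, and on interval $k$ set
$$(\sigma_{12},\sigma_{13},\sigma_{23})=(2\epsilon^2e_k,\ \epsilon e_k,\ 0).$$
At time $1/2$, draw each $e_k'$ independently from the conditional law of $e_k$ given the $k$th observed return. Put $\bar e=m^{-1}\sum_{k\le m/2}e_k$, and define $\bar e'$ likewise.

Let $(\alpha,\beta)=(\bar e',\bar e)$ in the first model and $(\alpha,\beta)=(\bar e,\bar e')$ in the second. With $g=\operatorname{sign}(\alpha-\beta)$, set on $(1/2,1]$
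$$(\sigma_{12},\sigma_{13},\sigma_{23})=\big(2\epsilon^2(4-2g-g\beta),\ 4\epsilon,\ 2\epsilon(2-g)\big).$$
By exchangeability, the morning returns and $(\alpha,\beta)$ have the same joint law in both models. So do the data of the whole day. Integration gives
$$\sigma^*_{13}=\epsilon(2+\bar e),\qquad\sigma^*_{23}=\epsilon(2-g),\qquad\sigma^*_{12}-\sigma^*_{13}\sigma^*_{23}=\epsilon^2g(\bar e-\beta).$$
Hence $\rho^{12}=0$ in the first model and $\rho^{12}\ge\epsilon^2|\bar e-\bar e'|$ in the second. In both, $\rho^{13},\rho^{23}\ge\epsilon/2$. The differences $e_k-e_k'$ are i.i.d., centered and nondegenerate, and by scaling their law does not depend on $m$. The central limit theorem gives the claim.

*(c)* In the first model take covariance $I_2$ and drift $(b_k,b_k)'$ on interval $k$, with independent standard normal $b_k$. In the second take zero drift and covariance $I_2+m^{-1}\mathbf 1\mathbf 1'$. In both, the intraday returns are i.i.d. centered Gaussian with covariance $m^{-1}I_2+m^{-2}\mathbf 1\mathbf 1'$. The partial correlations are $0$ and $1/(m+1)$. $\square$
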